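# Truncation Thresholds of Sparse Neighborhood Graphs in High Dimensions: Exact Exponents and Optimal Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph indexes for approximate nearest neighbor search prune each neighbor list with a relaxation parameter $\alpha$ and cut it off after $R$ entries. We ask how short the lists of the Sparse Neighborhood Graph (SNG) can be cut before greedy search stops working. Our data are $n$ points in dimension $d\ge(\log n)^{30}$ with i.i.d. symmetric coordinates, bounded or Gaussian, of kurtosis $\kappa\le3$. For a query with correlation $\rho$ to a data point and a random entry, the sharp thresholds are
$$R^*=n^{\frac{\kappa+3}{\kappa+3+4\rho^2}+o(1)},\qquad \alpha^*=1+(1-\rho+o(1))\sqrt{\frac{2\log n}{(\kappa+3+4\rho^2)\,d}}.$$
Below either threshold, recall tends to zero whatever the other parameter is. Just above both, it tends to one. We also determine the degree exponents of the untruncated graph. For Gaussian data with $\alpha=\rho=1$, a typical degree is $n^{2/5+o(1)}$, the maximum is $n^{0.83\ldots}$, and search needs $R=n^{3/5+o(1)}$. The threshold exceeds the average degree by a power of $n$, because the search moves onto rare vertices of small norm.

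## 1 Introduction

Nearest neighbor search asks for the point of a dataset that is closest to a query. In high dimensions, the most widely used approximate methods store a directed graph on the data and answer a query by walking greedily along its edges.

The Sparse Neighborhood Graph of Arya and Mount [1] supplies the edge selection rule of DiskANN [2], NSG [3] and HNSW [4]. Each point scans the others by increasing distance and keeps those that no earlier choice blocks. The complete scan guarantees that greedy search reaches every data point. Implementations stop after $R$ selections, and the guarantee is then lost.

Ma et al. [5] study this scan as a stochastic process on random data. They state a maximum degree bound of $O(n^{2/3+\epsilon})$, with constants depending on the dimension, and they choose $R$ by rescaling the average degree of a reference graph. They also observe that, within one dataset, one scan ends after 31 selections while another needs more than 1000. With degrees this uneven, it is unclear which degree $R$ should match. **Whose lists does the search actually need, and how long are they?**

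We answer this for data with independent coordinates in growing dimension, including the uniform cube distribution used in the experiments of [5]. Our contributions are the following.

- We show that the norm of a point determines its degree exponent (Theorem 1). At $\alpha=1$ the maximum degree is $n^{0.74\ldots}$ for the cube and $n^{0.83\ldots}$ for Gaussian data. The exponent $2/3$ therefore cannot hold uniformly in $d$.
- We prove that greedy search on the truncated graph follows a deterministic one-dimensional recursion. The sign of an explicit margin decides whether recall tends to zero or one (Theorem 2).
- We optimize over both parameters and obtain $R^*$ and $\alpha^*$, with matching upper and lower bounds (Theorem 3).

Section 2 fixes the model, and Section 3 develops the probabilistic framework. Sections 4 and 5 treat degrees and search. Section 6 optimizes the parameters, Section 7 discusses related work, and Section 8 concludes. The appendices contain the standard tools and the remaining proofs.

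## 2 Planted Queries and Sparse Neighborhood Graphs

### 2.1 Problem Formulation

Fix a symmetric, atomless law on $\mathbb R$ with variance $1$ and fourth moment $\kappa\in(1,3]$. We assume that it is bounded or standard Gaussian. A *random point* has $d$ independent coordinates with this law. The cube has $\kappa=9/5$ and the Gaussian has $\kappa=3$. Throughout, $n\to\infty$ and $d/\log n\to\infty$, and "whp" means with probability $1-o(1)$.

**Definition 1 (Planted query).** Let $P$ consist of $n$ independent random points, and let $x,y$ be two more. The dataset is $P^+=P\cup\{x\}$. For fixed $\rho\in(0,1]$, the query is $q=\rho x+\sqrt{1-\rho^2}\,y$.

Whp $\|q-x\|^2=(2-2\rho+o(1))d$, and all other squared distances from $q$ are $(2+o(1))d$. Thus $x$ is the nearest neighbor.

### 2.2 *GreedySearch* Algorithm

The search starts at a uniformly random $v_0\in P$. It moves to the out-neighbor closest to $q$ as long as this decreases the distance to $q$. It *succeeds* if it reaches $x$.

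### 2.3 Sparse Neighborhood Graph Construction

A point $p$ scans all other points by increasing distance. It *prunes* a candidate $c$ if some previously selected $s$ satisfies $\|p-c\|\ge\alpha\|s-c\|$, and it *selects* $c$ otherwise. Let $N(p)$ be the resulting list in $P$. Let $N_R(p)$ and $N_R^+(p)$ be the first $R$ selections in $P$ and in $P^+$, respectively. The search runs on the lists $N_R^+$.

Deleting pruned candidates does not change a list. Similarly, $N_R^+(p)=N_R(p)$ unless $x\in N_R^+(p)$.

We parametrize $1\le R\le n$ and $\alpha\ge1$ by
$$R=n^{r+o(1)},\qquad (\alpha-1)\sqrt{2d/\log n}\to\tau\in[0,\infty].$$
Every sequence of parameters has a subsequence of this form.

## 3 Probabilistic Framework Setup

**Rescaled distances.** Put $\sigma=\frac12\sqrt{\kappa-1}$, $m=1+\sigma^2\in(1,\frac32]$ and $L=\sqrt{2\log n}$. Define the *hub score* and the *alignment* by
$$a_p=\frac{d-\|p\|^2}{2\sigma L\sqrt d},\qquad g_{pc}=\frac{\langle p,c\rangle}{L\sqrt d}.$$
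Then
$$\|p-c\|^2=2d-2L\sqrt d\,(\sigma a_p+\sigma a_c+g_{pc}).\tag{1}$$
A set is *regular* if $|a_p|\le2$ and $|g_{ps}|\le2$ for all its distinct members $p,s$. For $F\subset\mathbb R^k$, write $I(F)=\inf_{v\in F}|v|^2$.

**Lemma 1 (Moderate deviations).** *Let $\{p,s\}$ be a fixed regular pair and $c$ a random point. Then*
$$\Pr\big((a_c,g_{pc},g_{sc})\in Q\big)=n^{-I(Q)+o(1)}.$$
*This is uniform over $p,s$ and over boxes $Q$, possibly unbounded, that meet a fixed bounded set and have side lengths bounded below. The same holds with coordinates omitted.*

Consequently, whp $P^+$ is regular, $\max_p a_p=1+o(1)$, and $a_x,a_{v_0}=o(1)$.

**The pruning rule.** In the scan of $p$, the *type* of $c$ is $(a_c,g_{pc})$ and its *level* is $\sigma a_c+g_{pc}$. By (1), candidates arrive in decreasing order of level. Write $N(p,\zeta)$ for the members of $N(p)$ of level at least $\zeta$. For finite $\tau$, equation (1) shows that a selected point $s$ prunes $c$ exactly when
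$$\sigma a_s+g_{sc}\ge u_p+g_{pc}+o(1),\qquad\text{where } u_p:=\tau+\sigma a_p.\tag{2}$$
The candidate's own hub score has cancelled. For $\tau\ge10$, nothing in a regular set is pruned. We therefore replace every larger value of $\tau$, including $\infty$, by $10$.

The next statistic predicts the maximum of the left side of (2) over a set of selected points.

**Definition 2 (Reach).** If the hub scores in $S\subset P$ are $a_{(1)}\ge a_{(2)}\ge\cdots$, put
$$\operatorname{reach}(S)=\max_j\Big(\sigma a_{(j)}+\sqrt{\log_n j}\Big),\qquad\operatorname{reach}(\emptyset)=-\infty.$$
For a maximizing $j$, we call $\beta=\sqrt{\log_n j}$ a *witness*.

If $w\ge\operatorname{reach}(S)+\epsilon$, then $(w-\sigma a_{(j)})^2\ge\log_nj+\epsilon^2$. Hence
$$\sum_{s\in S}n^{-(w-\sigma a_s)^2}\le(1+\log n)\,n^{-\epsilon^2}.\tag{3}$$

**Lemma 2 (Selection rules).** *Fix $\epsilon>0$. Whp the following hold for every $p\in P$.*

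*(a) For every $F\subset\mathbb R^2$, at most $n^{(1-I(F))_++\epsilon}$ candidates have type in $F$.*

*(b) Suppose $c$ is selected after at least $n^{\beta^2}$ selected points of hub score at least $t$, where $\beta\ge\epsilon$. Then $u_p+g_{pc}\ge\sigma t+\beta-\epsilon$. This also holds for $c=x$ in the scan of $P^+$.*

*(c) Let $a^2+g^2\le1-\epsilon$ and $S=N(p,\sigma a+g-\epsilon)$. Either $\operatorname{reach}(S)>u_p+g-\epsilon$, or $S$ contains at least $n^{1-a^2-g^2-\epsilon}$ points of hub score at least $a-\epsilon$.*

Lemmas 1 and 2 are proved in Appendix B. From now on we work on these events, with $\epsilon=\epsilon_n\to0$ sufficiently slowly. All $o(1)$ terms are uniform in $p$.

## 4 Degree Exponents of SNG

**Preview.** A scan has two phases. In the first, the reach of the list grows to a limit determined by $u_p$. In the second, the scan in effect accepts the candidates whose alignment exceeds a cutoff $\gamma(u_p)$. This gives degree $n^{1-\gamma(u_p)^2+o(1)}$.

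### 4.1 A Variational Problem

Suppose that $n^{b^2}$ points of type $(a,g)$ are selected. That many candidates must exist, so $a^2+g^2+b^2\le1$. They must not prune one another, so $\sigma a+b\le u_p+g$.

Accordingly, for $u\in U:=[-\frac1{20},12]$ and $-\infty\le\zeta\le\zeta_1:=m/\sqrt{m+1}$, define
$$W(u,\zeta)=\max\big\{\sigma a+b:\ a^2+g^2+b^2\le1,\ \ \sigma a+g\ge\zeta,\ \ \sigma a+b\le u+g\big\}.\tag{4}$$
For $u\le\sqrt m$, let $b(u),\gamma(u)$ be the nonnegative solution of
$$\gamma^2+mb^2=1,\qquad mb=u+\gamma.\tag{5}$$
For $u\ge\sqrt m$, put $\gamma(u)=0$ and $b(u)=1/\sqrt m$. In both cases $mb(u)\le u+\gamma(u)$. Finally, put $z(u)=\sigma^2b(u)+\gamma(u)$.

**Lemma 3 (The maximizer).**

*(a) The function $b$ is nondecreasing, and $\gamma,z$ are nonincreasing, strictly so for $u\le\sqrt m$. We have $z\ge\sqrt m\,\gamma$. For each $\zeta<\zeta_1$ there is $c_0>0$ with $z(u)\ge\min\{\zeta,m\gamma(u)\}+c_0$ on $U$.*

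*(b) We have $W\ge\sigma+\frac1{100}$. Problem (4) has a unique maximizer $(A,G,B)$. It is a unit vector, is continuous in $(u,\zeta)$, and satisfies $B\ge\frac1{100}$ and $A\ge\sigma B$. If $\zeta\le z(u)$, it equals $(\sigma b(u),\gamma(u),b(u))$, and $W=mb(u)$.*

*(c) A vector satisfying the constraints up to $o(1)$ has objective at most $W+o(1)$. If its objective is at least $W-o(1)$, it is within $o(1)$ of $(A,G,B)$. Both statements are uniform in $(u,\zeta)$.*

*(d) If $u<u'$, then $0\le\sigma A(u',\zeta)-\sigma A(u,\zeta)<u'-u$.*

The proof is in Appendix B.3.

### 4.2 Two-Phase Behavior

**Lemma 4 (Reach of a list).** *If $u=u_p\in U$ and $\zeta\le\zeta_1$, then*
$$\operatorname{reach}(N(p,\zeta))=W(u,\zeta)+o(1).$$
*For every $\delta>0$ there is $c_1>0$, independent of $p$ and $\zeta$, such that the members with $|a_s-A(u,\zeta)|>\delta$ have reach at most $W(u,\zeta)-c_1$.*

*Proof.* Take any $n^{\beta^2}$ members of $N(p,\zeta)$, with $\beta\ge1/200$. Apply the pigeonhole principle on a grid of mesh $1/\log n$. Some $n^{\beta^2-o(1)}$ of these members have types within $o(1)$ of the type $(a,g)$ of one of them. Lemma 2(a), and Lemma 2(b) applied to the last of them to be selected, give
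$$a^2+g^2+\beta^2\le1+o(1),\qquad\sigma a+g\ge\zeta,\qquad\sigma a+\beta\le u_p+g+o(1).\tag{6}$$
This step does not use $u_p\in U$.

All hub scores are at most $1+o(1)$ and $W\ge\sigma+1/100$. So any subset with reach at least $W-1/300$ has a witness $\beta\ge1/200$. Applying (6) to its $n^{\beta^2}$ members of largest hub score gives a nearly feasible vector whose objective is at least that reach. Both upper bounds now follow from Lemma 3(c).

For the lower bound, apply Lemma 2(c) at $(A,G+\epsilon)$. Either $N(p,\sigma A+G)$ has reach above $u+G\ge W$, or it contains $n^{B^2-o(1)}$ points of hub score at least $A-o(1)$. In both cases
$$\operatorname{reach}(N(p,\sigma A+G))\ge W-o(1).\tag{7}$$
Since $\sigma A+G\ge\zeta$, this proves the lemma. ∎

**Lemma 5 (The second phase).** *Let $u=u_p\in U$.*

*(a) If $\gamma(u)>0$, every candidate selected at a level below $z(u)$ has alignment at least $\gamma(u)-o(1)$. This includes $x$ in the scan of $P^+$.*

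*(b) Fix $\delta>0$. If $g\ge\gamma(u)$ and $a^2+g^2\le1-\delta$, then $|N(p,\sigma a+g)|\ge n^{1-a^2-g^2-o(1)}$.*

*Proof.* By (7) with $\zeta=-\infty$, the set $N(p,z(u))$ has reach at least $mb(u)-o(1)$, with a witness at least $1/200$. When $\gamma(u)>0$ we have $mb(u)=u+\gamma(u)$, so Lemma 2(b) gives (a).

By Lemma 4, the whole list has reach at most $u+\gamma(u)+o(1)$. Increasing $g$ by a suitable $o(1)$ therefore excludes the first alternative of Lemma 2(c). This gives (b). ∎

### 4.3 Main Degree Theorem

**Theorem 1.** *Whp, every $p\in P$ with $u_p\ge-\frac1{20}$ has*
$$|N(p)|=n^{1-\gamma(u_p)^2+o(1)}.$$
*For $\alpha=1$, whp:*

1. *All but $o(n)$ points have degree $n^{4/(\kappa+7)+o(1)}$.*
2. *The maximum degree is $n^{\chi+o(1)}$, where $\chi=\Big(\frac{\sqrt{(\kappa-1)(\kappa+3)}+4\sqrt2}{\kappa+7}\Big)^2$.*
3. *The average degree is at most $n^{\frac{\kappa+3}{\kappa+7}-c_2}$ for some $c_2=c_2(\kappa)>0$.*

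*Proof.* Lemma 5(b) at $(0,\gamma)$ gives the lower bound. The upper bound is trivial if $\gamma=0$. Otherwise, by Lemma 2(a), at most $n^{1-z(u_p)^2/m+o(1)}\le n^{1-\gamma^2+o(1)}$ candidates have level at least $z(u_p)$. Lemmas 5(a) and 2(a) bound the later selections by $n^{1-\gamma^2+o(1)}$.

Now let $\alpha=1$. All but $o(n)$ points have $a_p=o(1)$, and $1-\gamma(0)^2=1/(m+1)=4/(\kappa+7)$. This proves item 1.

For a point with $u_p<0$ and degree $n^{\beta^2}$, where $\beta\ge1/200$, inequality (6) gives
$$\beta\le g-\sigma a+o(1)\le\sqrt{m(1-\beta^2)}+o(1).$$
So every point with $u_p<0$ has degree at most $n^{m/(m+1)+o(1)}$. On the other hand $\max_pu_p=\sigma+o(1)$, and solving (5) gives
$$1-\gamma(\sigma)^2=\Big(\frac{\sigma\sqrt m+\sqrt2}{m+1}\Big)^2=\chi>\frac m{m+1}.$$
This proves item 2.

For item 3, the fraction of points with hub score $a+o(1)$ is at most $n^{-a^2+o(1)}$. Points with $u_p<-1/20$ therefore contribute at most $n^{m/(m+1)-1/400+o(1)}$ to the average. For the others, put $X=\sqrt{1-\gamma(\sigma a)^2}$. Then $\sigma a=\sqrt mX-\gamma$, so
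$$\sigma^2(X^2-a^2)=2\sqrt m\,X\gamma-1\le\sqrt m-1.$$
Their contribution has exponent at most $1/(1+\sqrt m)<\frac12<\frac m{m+1}=\frac{\kappa+3}{\kappa+7}$. ∎

## 5 Search Bounds

In this section and the next, $d\ge(\log n)^{30}$. For $r\ge1/2$, put
$$\theta=\sqrt{1-r},\qquad\zeta=\sqrt m\,\theta<\zeta_1.$$
Thus $n^{r+o(1)}$ candidates have level at least $\zeta$. The search will follow the recursion
$$\bar u_0=\tau,\qquad\bar u_k=\tau+\sigma A(\bar u_{k-1},\zeta),\qquad\bar b_k=B(\bar u_{k-1},\zeta).\tag{8}$$
The sequence $\bar u_k$ is nondecreasing by Lemma 3(b,d).

The alignment that $x$ needs in order to enter a truncated list will be
$$H(u)=\begin{cases}\gamma,&\gamma\ge\theta,\\ \gamma+\sigma\sqrt{\theta^2-\gamma^2},&\theta/\sqrt m\le\gamma\le\theta,\\ \zeta,&\gamma\le\theta/\sqrt m,\end{cases}\qquad\text{where }\gamma=\gamma(u).$$
For $\gamma\le\theta$, this is the maximum of $\sigma a+g$ over $\{a^2+g^2\le\theta^2,\ g\ge\gamma\}$. In particular, $H$ is continuous, is at least $\max\{\gamma,\theta\}$, and is nonincreasing as a function of $\gamma\in[0,\theta]$. Define the margin
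$$\Delta=\sup_{k\ge1}\big(\rho\bar b_k-H(\bar u_k)\big).$$

**Theorem 2.** *Whp, greedy search on the truncated SNG makes $O(\log n)$ hops. Moreover:*

1. *If $r\ge1/2$ and $\Delta>0$, it succeeds whp within $O(1)$ hops.*
2. *If $r\ge1/2$ and $\Delta<0$, it fails whp.*
3. *If $r<1/2$, it fails whp.*

### 5.1 Truncated Lists

**Lemma 6.** *For $r\ge1/2$, Lemma 4 remains true with $N_R(p)$ in place of $N(p,\zeta)$.*

*Proof.* Fix a small $\delta'>0$. By Lemma 2(a), $N(p,\zeta+\delta')\subset N_R(p)$.

If $z(u)\ge\zeta$, use $N_R(p)\subset N(p,-\infty)$. The problems (4) for $\zeta$ and for $-\infty$ then have the same maximizer.

If $z(u)<\zeta$, Lemma 3(a) gives $m\gamma(u)\le\zeta-c_0$. Lemma 5(b) at $(a,g)=\frac{\zeta-\delta'}m(\sigma,1)$ gives $|N(p,\zeta-\delta')|>R$. Hence $N_R(p)\subset N(p,\zeta-\delta')$.

In either case, apply Lemma 4 to the two enclosing lists and let $\delta'\to0$. ∎

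**Lemma 7 (The last hop).** *Let $r\ge1/2$, $u=u_p\in U$ and $h=g_{px}$. Fix $\delta>0$.*

*(a) If $\max\{h,0\}\le H(u)-\delta$, then $x\notin N_R^+(p)$.*

*(b) If $h\ge H(u)+\delta$, and $\sigma a_s+g_{sx}\le mb(u)+\delta/2$ for all $s\in N(p)$, then $x\in N_R^+(p)$.*

*Proof.* The level of $x$ is $h+o(1)$.

(a) If $H\le\gamma+\delta/2$, then $\gamma>0$ and $h\le\gamma-\delta/2\le z(u)-\delta/2$. So $x$ is pruned by Lemma 5(a).

Otherwise, move the point $(a,g)$ attaining $H$ toward $(0,\gamma)$ until its level is $H-\delta/2$. It still has $g\ge\gamma$, and its squared norm is now at most $\theta^2-\delta^2/(4m)$. By Lemma 5(b), more than $R$ points are selected before $x$.

(b) Since $u+h\ge mb(u)+\delta$, rule (2) shows that $x$ is not pruned. Every point preceding $x$ has level at least $H+\delta/2$. If $m\gamma\le\zeta$, then $H=\zeta$, and there are $o(R)$ such points.

Otherwise $\gamma>0$ and $z(u)\ge\zeta+c_0$, so $o(R)$ points have level at least $z(u)$. By Lemma 5(a), the remaining selections before $x$ have types within $o(1)$ of
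$$\{g\ge\gamma,\ \sigma a+g\ge H+\delta/2\}.$$
This set misses the closed disc of radius $\theta$. By compactness of $U$, it does so with a uniform margin. Lemma 2(a) bounds these selections by $o(R)$. ∎

### 5.2 The Search Path

The *base path* $v_0,\dots,v_T$ is the greedy path toward $q$ on the lists $N_R$, which do not involve $x$. The actual search follows the base path until it meets a list $N_R^+$ containing $x$, and then moves to $x$.

**Lemma 8 (Base path).** *Write $\eta_s=g_{sx}$. Whp $T=O(\log n)$, $\eta_{v_0}=o(1)$, and the following hold.*

*(a) If $r\ge1/2$, then uniformly for $1\le k\le T$,*
$$u_{v_k}=\bar u_k+o(1),\qquad\eta_{v_k}=\rho\bar b_k+o(1),\qquad\max_{s\in N(v_k)}(\sigma a_s+\eta_s)\le mb(\bar u_k)+o(1).$$
*Also $T\ge k$ for any fixed $k$ such that $W(\bar u_0,\zeta)<\dots<W(\bar u_{k-1},\zeta)$.*

*(b) For any $r$ and any prescribed map $v\mapsto s(v)\in P$ depending only on $P$, uniformly for $k\le T$,*
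$$\eta_{v_k}\le\sqrt r+o(1),\qquad\eta_{s(v_k)}\ge-o(1).$$

Appendix B.4 proves this first for independent Gaussian alignments. It then transfers the whole adaptive path to the Euclidean model.

### 5.3 Proof of Theorem 2

The hop bound is part of Lemma 8.

**Case 1: $\Delta>0$.** Let $k$ be the first index with $\rho\bar b_k>H(\bar u_k)$. Suppose $W(\bar u_{j-1},\zeta)=W(\bar u_j,\zeta)$ for some $1\le j<k$. The feasible sets are nested and the maximizers are unique, so the two maximizers coincide. Then $(\bar u_i,\bar b_i)$ is constant for $i\ge j$, contradicting the choice of $k$.

Hence $T\ge k$ by Lemma 8(a). Lemma 7(b) applies at $v_k$, and the search succeeds within $k+1$ hops.

**Case 2: $\Delta<0$.** Lemma 7(a) applies at every $v_k$ with $k\ge1$. It also applies at $v_0$, because $H(\bar u_0)>0$. Indeed, $H\ge\theta>0$ if $r<1$, and $H(\bar u_0)\ge H(\bar u_1)>0$ if $r=1$. So no visited list contains $x$.

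**Case 3: $r<1/2$.** Choose $\delta>0$ such that $h'=\sqrt r+3\delta$ satisfies $1-h'^2>r$. Let $S_v=N(v,h')$. Let $s(v)$ be its member of largest hub score, chosen arbitrarily in $P$ if $S_v$ is empty.

Suppose $x\in N_R^+(v)$ for some $v$ on the base path. By Lemma 8(b), all of $S_v$ precedes $x$, so $|S_v|<R$. Lemma 2(c) at $(0,h'+\epsilon)$ then gives
$$\operatorname{reach}(S_v)\ge u_v+h'\ge u_v+\eta_v+2\delta.$$
A witness at least $\delta$ contradicts Lemma 2(b). If the witness is smaller, then
$$\sigma a_{s(v)}+\eta_{s(v)}\ge u_v+\eta_v+\delta-o(1),$$
so $s(v)$ prunes $x$. This is again a contradiction. ∎

## 6 Truncation Parameter Optimization

### 6.1 The Optimal Pair

Put $b_*=(m+\rho^2)^{-1/2}$ and $\gamma_*=\rho b_*$. These solve (5) at $u_*=(m-\rho)b_*$. Define
$$r^*=1-\gamma_*^2=\frac{\kappa+3}{\kappa+3+4\rho^2},\qquad\tau^*=b_*-\gamma_*=\frac{2(1-\rho)}{\sqrt{\kappa+3+4\rho^2}}.$$

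**Theorem 3.**

1. *If $r<r^*$ or $\tau<\tau^*$, greedy search fails whp.*
2. *For every $r>r^*$ there is $\delta>0$ such that, for $\tau^*<\tau<\tau^*+\delta$, it succeeds whp with $O(R)$ distance evaluations.*
3. *Let $\rho=1$. With $\alpha=1$, it succeeds whp for every $r>r^*=\frac{\kappa+3}{\kappa+7}$. With any fixed $\alpha>1$, it succeeds whp for $r>\frac{\kappa+1}{\kappa+3}$ and fails whp for $r<\frac{\kappa+1}{\kappa+3}$.*

*Proof.* **Failure for $r<r^*$.** By Theorem 2 we may assume $r\ge1/2$. We have $\theta>\gamma_*$, and we show that $\Delta\le-\sigma(\theta-\gamma_*)$ for every $\tau$.

Fix $k\ge1$ and put $\gamma'=\gamma(\bar u_{k-1})\ge\gamma(\bar u_k)$. Since $mB\le\sigma A+B=W\le mb(u)$,
$$\rho^2\bar b_k^2\le\rho^2(1-\gamma'^2)/m=\gamma_*^2+\frac{\rho^2}m(\gamma_*^2-\gamma'^2).\tag{9}$$

- If $\gamma'\ge\gamma_*$, then $\rho\bar b_k\le\gamma_*$, while $H(\bar u_k)\ge\theta$.
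- If $\gamma'\le\theta/\sqrt m$, then $H(\bar u_k)=\sqrt m\,\theta$. The level constraint in (4) forces $A^2+G^2\ge\theta^2$. Hence $\rho\bar b_k\le\rho\sqrt{1-\gamma_*^2}=\sqrt m\,\gamma_*$.
- If $\theta/\sqrt m<\gamma'<\gamma_*$, put $t=\sqrt{\gamma_*^2-\gamma'^2}$, so that $t\le\sigma\gamma'$. By (9), $\rho^2\bar b_k^2\le\gamma'^2+2t^2\le(\gamma'+\sigma t)^2$. On the other hand,
$$H(\bar u_k)\ge\gamma'+\sigma\sqrt{\theta^2-\gamma'^2}\ge\gamma'+\sigma t+\sigma(\theta-\gamma_*).$$

Each case gives the claimed margin.

**The recursion for $r\ge r^*$.** Now $\zeta\le\sqrt m\,\gamma_*<m\gamma_*\le z(u_*)$. By Lemma 3(b), for all $u$ up to slightly beyond $u_*$, the recursion (8) is $u\mapsto\tau+\sigma^2b(u)$, and $B=b(u)$.

By (5), its fixed point $\hat u$ is characterized by $b(\hat u)-\gamma(\hat u)=\tau$. It increases continuously with $\tau$ and equals $u_*$ at $\tau^*$. For $\tau$ up to slightly beyond $\tau^*$, Lemma 3(d) gives $\bar u_k\uparrow\hat u$.

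If $\tau<\tau^*$, then $\rho\bar b_k\le\rho b(\hat u)<\gamma_*<\gamma(\hat u)\le H(\bar u_k)$. So $\Delta<0$, which completes item 1.

If $r>r^*$ and $\tau$ is slightly above $\tau^*$, then $\theta<\gamma(\hat u)<\gamma_*<\rho b(\hat u)$. So $H(\hat u)=\gamma(\hat u)$ and $\Delta>0$. This proves item 2.

**The case $\rho=\alpha=1$.** Here $\hat u=u_*$. By Lemma 8 and Theorem 1, $|N(v_T)|\le n^{r^*+o(1)}=o(R)$. The base path stops at $v_T$ and ties have probability zero, so every member of $N(v_T)$ is farther from $x=q$ than $v_T$ is. None of them prunes $x$. Hence $x\in N_R^+(v_T)$.

**The case $\rho=1$ with fixed $\alpha>1$.** Here $\tau=10$, $H=\zeta$, and the last constraint of (4) is slack. If $\zeta\le\sigma^2/\sqrt m$, the maximizer is $(\sigma,0,1)/\sqrt m$, and $B>\zeta$.

Otherwise $\sigma A+G=\zeta$, and $A=\sigma(B+G)$ by (10) in Appendix B.3. Substituting into $A^2+G^2+B^2=1$ gives $B^2=mr/(2m-1)$. In both cases $\Delta=B-\zeta$ has the sign of $r-\frac{2m-1}{2m}=r-\frac{\kappa+1}{\kappa+3}$. ∎

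### 6.2 Consequences for Tuning

The following table lists exponents of $n$ for $\rho=1$.

| Data | Typical degree, $\alpha=1$ | Required $R$, $\alpha=1$ | Required $R$, fixed $\alpha>1$ | Maximum degree, $\alpha=1$ |
|---|---|---|---|---|
| Cube | $5/11$ | $6/11$ | $7/12$ | $\approx0.749$ |
| Gaussian | $2/5$ | $3/5$ | $2/3$ | $\approx0.832$ |

The search drifts to the vertices with $u_p\approx u_*$, and $R^*$ is their degree. The longest lists can be cut by a power of $n$ without harm.

The average degree, however, is too small. With reference and target relaxation both equal to $1$, the rule of [5] returns at most the untruncated average degree. By Theorems 1 and 3, this lies in the range where recall tends to zero in our model.

Recall is also not monotone in $\alpha$. For Gaussian data, $\rho=1$ and $R=n^{0.63}$, it tends to one at $\alpha=1$ and to zero at every fixed $\alpha>1$.

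## 7 Related Work

**Degrees of Pruned Graphs.** Indyk and Xu [6] bound the degree of the relaxed SNG using doubling dimension and aspect ratio. Khanna, Padaki and Waingarten [7] construct inputs on which pruning keeps $\Omega(n^2)$ edges. Diwan et al. [8] show that average degree $\tilde O(\sqrt n)$ always suffices for some navigable graph, and that $n^{1/2-o(1)}$ can be necessary. Zhu and Zhang [9] and Chávez [10] measure how the degrees of pruned graphs grow. Theorem 1 gives exact exponents. It does not contradict a bound for fixed $d$, which is the setting of the argument in [5].

**Greedy Search on Random Data.** The closest result is Laarhoven's analysis [11] of planted queries on distance-threshold graphs on the sphere. Our separation of the approach from the last hop follows his small steps and giant leap. In the formal limit $\kappa\downarrow1$, our $r^*$ becomes $1/(1+\rho^2)$, the balanced point of his time–space trade-off. Prokhorenkova and Shekhovtsov [12] and Lu [13] obtain further results on the sphere, including sharp degree thresholds for success from every entry. On the sphere all norms are equal, so the drift in (8) does not arise. Faghfoor Maghrebi, Eslami and Dayan [14] derive power-law costs for beam search from growing intrinsic dimension. We know of no earlier sharp joint threshold in $(\alpha,R)$ for the truncated SNG.

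**Hubs and Techniques.** That central points attract many nearest neighbors in high dimensions is known from [15, 16]. Munyampirwa, Lakshman and Coleman [17] give empirical evidence that graph search travels through such hubs. Lemma 8 proves a statement of this kind for SNG. Our reach formula is a computation in the style of the random energy model [18]. Strengthening a second-moment bound by concentration follows Frieze [19]. Smoothing maxima before Lindeberg replacement follows [20, 21].

## 8 Conclusions

We determined the smallest truncation and relaxation parameters at which greedy search succeeds on the SNG of high-dimensional i.i.d. data. The required list length is the degree of the hubs to which the search converges. At $\alpha=\rho=1$, it lies strictly between the average and maximum degrees.

The results are asymptotic, and we report no experiments. They concern full candidate sets, no reverse edges, a random entry and beam width one. Theorem 2 leaves the boundary $\Delta=0$ undecided in general, and we have not optimized the exponent $30$. Wider beams, medoid entries and larger kurtosis remain open.

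## A Supplementary Lemmas

**Gärtner–Ellis theorem [22].** Suppose $L^{-2}\log\mathbb E e^{L^2\langle\lambda,V_n\rangle}\to|\lambda|^2/2$ for every $\lambda\in\mathbb R^k$. Then $V_n$ satisfies a large deviation principle with speed $L^2$ and rate $|v|^2/2$.

**Convex concentration [23].** Let $c$ be a random point and $f$ a convex $\ell$-Lipschitz function. Then $\Pr(|f(c)-\mathbb Ef(c)|\ge t)\le Ce^{-t^2/(C\ell^2)}$, where $C$ depends only on the coordinate law.

**Smooth comparison [20, 21].** Let $\|D^jF\|$ be the supremum of the sum of the absolute values of all $j$th partial derivatives of a bounded $C^3$ function $F$. Suppose $Y=\sum Y_i$ and $Y'=\sum Y_i'$ are sums of independent vectors, with means and covariances matching term by term. Then
$$|\mathbb EF(Y)-\mathbb EF(Y')|\le\|D^3F\|\sum_i\mathbb E\big(\|Y_i\|_\infty^3+\|Y_i'\|_\infty^3\big).$$
For two centered Gaussian vectors, the difference is at most $\|D^2F\|$ times the largest entrywise difference of their covariance matrices.

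## B Omitted Proofs

### B.1 Proof of Lemma 1

Let $V=(a_c,g_{pc},g_{sc})$ and $e=\lambda_2p+\lambda_3s$. Then
$$L^2\langle\lambda,V\rangle=\frac L{\sqrt d}\sum_{i=1}^d\Big(\lambda_1\frac{1-c_i^2}{2\sigma}+e_ic_i\Big).$$
Regularity gives $\|e\|^2=(\lambda_2^2+\lambda_3^2+o(1))d$. In the bounded case the $e_i$ are bounded. In the Gaussian case we can make them bounded by a rotation.

By symmetry, the $i$th bracket has mean zero and variance $\lambda_1^2+e_i^2$. Since $L/\sqrt d\to0$, Taylor expansion gives
$$\log\mathbb Ee^{L^2\langle\lambda,V\rangle}=L^2\big(|\lambda|^2/2+o(1)\big).$$
Gärtner–Ellis gives the claim for a fixed box, along any sequence of regular pairs. For uniformity, pass to a subsequence along which the box endpoints converge, and compare with slightly larger and smaller fixed boxes. ∎

### B.2 Proof of Lemma 2

We bound the probability that the dataset is regular and a claim fails. Whenever we condition on a subset of the points, we may therefore assume that this subset is regular.

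**(a)** All types lie in $[-2,2]^2$. Cover this square by a fixed grid whose mesh is small compared with $\epsilon$. Given $p$, the count in a cell $Q$ is binomial with mean $n^{1-I(Q)+o(1)}$. Apply Chernoff's bound, take a union over $p$ and $Q$, and sum over the cells meeting $F$.

**(b)** Let $S$ be a fixed regular set of size $n^{\beta^2}$, with $\beta\ge\epsilon$. We claim that a random point $c$ satisfies $\max_{s\in S}g_{sc}\ge\beta-\epsilon/2$ with probability at least $1-n^{-10}$.

Split $S$ into a constant number $k$ of nearly equal groups. Let $M_i$ be the maximum of $g_{sc}$ over group $i$, and put $\beta'=\beta-\epsilon/8$. By Lemma 1, one member exceeds $\beta'$ with probability $n^{-\beta'^2+o(1)}$. Two given members both do so with probability $n^{-2\beta'^2+o(1)}$. The second-moment inequality gives $\Pr(M_i\ge\beta')\ge n^{-o(1)}$.

The function $M_i$ is convex and $(1+o(1))/L$-Lipschitz in $c$. Concentration therefore forces $\mathbb EM_i\ge\beta-\epsilon/4$.

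The average of the $M_i$ is a maximum of linear forms $\langle s_1+\dots+s_k,c\rangle/(kL\sqrt d)$, with one $s_i$ from each group. By regularity, it is $(1+o(1))/(L\sqrt k)$-Lipschitz. For large $k$, concentration shows that it is below $\beta-\epsilon/2$ with probability at most $n^{-10}$. This proves the claim.

The points selected before $c$ form a prefix of the list computed without $c$, and that list is independent of $c$. Apply the claim to the $j$ members of largest hub score in each prefix, for every $j\ge n^{\epsilon^2}$ and every $p,c$. There are $O(n^4)$ choices. Rule (2) now gives (b).

**(c)** Use a grid of mesh $\epsilon/10$. Fix a cell $Q$ with $I(Q)\le1-\epsilon$, let $z_Q$ be its lowest level, and put $S_Q=N(p,z_Q)$. By Chernoff's bound, $Q$ contains $n^{1-I(Q)+o(1)}$ candidate types, except with superpolynomially small probability.

Call $c$ *exceptional* if it is pruned, has type in $Q$, and satisfies
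$$\sigma a_s+g_{sc}\ge\operatorname{reach}(S_Q)+\epsilon/2\quad\text{for some }s\in S_Q.$$
If $c_1,\dots,c_k$ are all exceptional, deleting all of them leaves $S_Q$ unchanged. So each satisfies the last two conditions with respect to the list computed from the remaining points. Given those points, these are independent events. By Lemma 1 and (3), each has probability at most $n^{-I(Q)-\epsilon^2/4+o(1)}$.

On the regular event, the number $X$ of exceptional candidates therefore has $k$th factorial moment at most $n^{k(1-I(Q)-\epsilon^2/4+o(1))}$. Hence
$$\Pr\big(P\text{ regular},\ X\ge n^{1-I(Q)-\epsilon^2/8}\big)\le n^{-k\epsilon^2/8+o(1)}.$$
A large constant $k$ permits a union bound over $p$ and $Q$.

Finally, let $Q$ contain $(a,g)$, so that $S_Q\subset S$. If $\operatorname{reach}(S)\le u_p+g-\epsilon$, rule (2) makes every pruned candidate in $Q$ exceptional. Almost all candidates in $Q$ are then selected, which proves (c). ∎

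### B.3 Proof of Lemma 3

**(a)** For $u<\sqrt m$, differentiating (5) gives
$$b'=\frac\gamma{m(b+\gamma)},\qquad\gamma'=-\frac b{b+\gamma},\qquad z'=\frac{\sigma^2\gamma-mb}{m(b+\gamma)}.$$
We have $b\ge\gamma/2$ on $U$. For $u\ge0$ this follows from $mb\ge\gamma$. For $u<0$ it follows from $mb\ge\gamma-\frac1{20}$ and $\gamma\ge\gamma(0)>0.7$. Thus $z'<0$ and $z\ge(1+\sigma^2/2)\gamma\ge\sqrt m\,\gamma$.

At the point where $b=\gamma$, we have $z=\zeta_1$. Choose $u'$ slightly beyond it, with $z(u')>\zeta$. For $u\le u'$, use $z(u)\ge z(u')$. For $u\ge u'$, use
$$z(u)-m\gamma(u)=\sigma^2(b(u)-\gamma(u))\ge\sigma^2(b(u')-\gamma(u'))>0.$$

**(b), (c)** The vector $(\sigma b,\gamma,b)$ evaluated at $-\frac1{20}$ is feasible for all the parameters considered. Since $mb'\le1$, its objective is at least $\sqrt{m/(m+1)}-\frac1{20}$. This is at least $\sigma+\frac1{100}$ for $\sigma^2\le\frac12$. Hence $W\ge\sigma+\frac1{100}$ and $B\ge\frac1{100}$.

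A feasible point in the open ball is improved by increasing $g$ and $b$ equally. So maximizers lie on the sphere, and strict convexity gives uniqueness.

The point $(0,0.96,0)$ is strictly feasible for all parameters. Mixing with it gives lower semicontinuity of $W$, and compactness gives upper semicontinuity. The level constraint is void for $\zeta\le-2$, so the parameter range is effectively compact. Uniqueness now gives continuity of the maximizer and part (c).

The Karush–Kuhn–Tucker conditions read
$$(\sigma,0,1)+\lambda_0(\sigma,1,0)+\mu_0(-\sigma,1,-1)=\nu(A,G,B),$$
with nonnegative multipliers. The last two coordinates force $\nu>0$. Equivalently,
$$A=\sigma(B+\lambda),\qquad G=\lambda+\mu,\qquad\lambda,\mu\ge0.\tag{10}$$
Here $\lambda>0$ only if the level constraint is tight, and $\mu>0$ only if the last constraint is tight. These conditions are also sufficient for a feasible unit vector with $B>0$.

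In particular $A\ge\sigma B$. The solution with $\lambda=0$ is $(\sigma b(u),\gamma(u),b(u))$, and it is feasible exactly when $\zeta\le z(u)$.

**(d)** The set of $u$ with $\lambda=0$ is an initial interval, on which $\sigma A'=\sigma^2b'\in[0,1)$.

If $\mu=0$, the maximizer is optimal without the last constraint and remains feasible as $u$ grows. So $\mu=0$ on a terminal interval, where $A$ is constant.

Between these intervals both constraints are tight, so $G=\zeta-\sigma A$ and $B=u+\zeta-2\sigma A$. Implicit differentiation of $A^2+G^2+B^2=1$ gives
$$\sigma A'=\frac{\sigma B}{\sigma G+2\sigma B-A}=\frac B{B+\mu}\in(0,1).$$
Integration proves (d). ∎

### B.4 Proof of Lemma 8

Fix $P$ and $v_0$ satisfying the events of Section 3 that concern them alone. Give $s\in P$ the *label* $(\xi_s,\eta_s)=(g_{sq},g_{sx})$, and let $Y\in\mathbb R^{2n}$ collect the labels. Greedy search maximizes the score $w_s=\sigma a_s+\xi_s$.

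In Steps 1–3 we replace the labels by independent centered Gaussian pairs, with variances $L^{-2}$ and correlation $\rho$. Step 4 restores the true labels.

**Step 1: path length and gaps.** Whp all $|\xi_s|\le2$. The Gaussian hazard rate bound gives
$$\Pr(|\xi_s-t|\le\ell)\le C\ell L^2\Pr(\xi_s>t)\qquad(t\le6,\ 0<\ell\le L^{-2}).$$
Reveal scores as lists are scanned. The current vertex always has the best score revealed so far. For a vertex $s$ first seen in the current scan, let $M_s$ be the maximum of the current score and the other new scores.

Given the past, $M_s$ is independent of $w_s$, and the events $\{w_s>M_s\}$ are disjoint. So the probability that some new $s$ has $|w_s-M_s|\le\ell$ and $M_s-\sigma a_s\le6$ is at most $C\ell L^2$. The second condition is automatic when all $|\xi_s|\le2$.

Take $\ell$ to be a small constant times $L^{-2}$, so that this bound is at most $1/2$. A scan that avoids this event either stops or gains more than $\ell$. Scores are bounded, so whp $T<K:=\lceil C'\log n\rceil$ for a large constant $C'$.

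Next take $\ell=(\log n)^{-3}$ and sum over $K$ scans. By induction, whp the best two revealed scores differ by more than $(\log n)^{-3}$ after every scan.

**Step 2: the effect of conditioning.** Let $\mathcal F_k$ record $v_0,\dots,v_k$ and their scores. Given $\mathcal F_k$, a vertex not yet seen has its original label law. An off-path vertex first seen in $N_R(v_j)$, with $j<k$, has that law conditioned on $w_s<w_{v_{j+1}}$.

Choose $t_n=o(1)$ with $\Pr(\xi_s<-t_n)=K^{-2}$. Among the vertices first seen in $N_R(v_j)$, let $s_j$ have the largest hub score. Its label is fresh, so whp $\xi_{s_j}\ge-t_n$ for all $j<K$. Every move then satisfies
$$w_{v_{j+1}}\ge\sigma a_{s_j}-t_n.$$
This inequality is $\mathcal F_{j+1}$-measurable. When it holds for all $j<k$, each conditioning above has probability at least $K^{-2}$. Therefore:

$(*)$ *Given $\mathcal F_k$, the label law of every $s\notin\{v_0,\dots,v_k\}$ is at most $K^2$ times its original law.*

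The vertex $v_{j+1}$ is itself first seen in $N_R(v_j)$, so $\xi_{v_{j+1}}\ge-t_n$. The residuals $\eta_s-\rho\xi_s$ are independent of all scores. Hence whp, along the whole path,
$$\xi_{v_k}\ge-o(1),\qquad\eta_{v_k}=\rho\xi_{v_k}+o(1).\tag{11}$$
Also $\xi_{v_0},\eta_{v_0}=o(1)$ whp.

**Step 3: the lemma for independent labels.** We use $\Pr(\xi_s>t)\le n^{-t^2}$ for $t\ge0$, and likewise for $\eta_s$. By $(*)$, conditioning and a union over the steps cost only a factor $K^3=n^{o(1)}$.

For the first claim of (b), take a union over the at most $R$ possible next vertices. For the second, use $(*)$ if $s(v_k)$ has not been visited, and (11) if it has.

For (a), suppose $u=u_{v_k}\in U$ and fix $\delta>0$. Lemmas 4 and 6, inequality (3) and $(*)$ give the following whp, simultaneously in $k$, for unvisited vertices $s$:

- $w_s\le W(u,\zeta)+o(1)$ for $s\in N_R(v_k)$;
- $w_s\le W(u,\zeta)-c_1/2$ if moreover $|a_s-A(u,\zeta)|>\delta$;
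- $\sigma a_s+\eta_s\le mb(u)+o(1)$ for $s\in N(v_k)$.

For a lower bound, the reach of each $N_R(v)$ with $u_v\in U$ has a witness $\beta\ge1/200$. For small fixed $\delta$, the maximum of $n^{\beta^2}$ independent values $\xi_s$ is below $\beta-\delta$ with probability $\exp(-n^{\Omega(1)})$. A union over all $v$ shows that each such list has best score at least $W(u_v,\zeta)-o(1)$.

Thus every move satisfies
$$a_{v_{k+1}}=A(u_{v_k},\zeta)+o(1),\qquad\xi_{v_{k+1}}=B(u_{v_k},\zeta)+o(1),$$
and $u_{v_{k+1}}$ stays in $U$.

These errors do not accumulate. By Lemma 3(d) and compactness, for each $\delta>0$ there is $\delta'<\delta$ such that the map in (8) sends points within $\delta$ of each other to points within $\delta'$. By induction, $|u_{v_k}-\bar u_k|\le\delta$ for all $k$. Together with (11), this proves the first two estimates of (a).

The third estimate remains to be checked for visited $s$. For these, (11) gives
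$$\sigma a_s+\eta_s\le w_s+o(1)\le W(\bar u_{k-1},\zeta)+o(1)\le mb(\bar u_k)+o(1).$$
Finally, the search leaves $v_0$, whose score is $o(1)$. For fixed $j$, it leaves $v_j$ whenever $W(\bar u_{j-1},\zeta)<W(\bar u_j,\zeta)$. This proves (a).

**Step 4: transfer to the true labels.** Pad paths to length $K$ by repeating the last vertex. At any fixed error tolerance, the conclusions of the lemma have the form $Y\in Q_{\pi(Y)}$. Here $\pi(Y)$ is the greedy path, and $Q_\pi\subset\mathbb R^{2n}$ is a box depending only on $P$ and $\pi$. We take $Q_\pi$ empty if $\pi$ has not stopped, or violates a condition on its length or hub scores.

Put $\Lambda=3(\log n)^4$. Consider the random walk that moves from $v$ to $s\in N_R(v)\cup\{v\}$ with probability proportional to $e^{\Lambda w_s}$. Let $p_\pi(Y)$ be its probability of following $\pi$ for $K$ steps.

Write each nonempty $Q_\pi$ as at most $4n$ coordinate inequalities $\ell_i(Y)\le0$, each with coefficient $\pm1$. Fix $\delta>0$ and a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ below $\delta/2$ and to $0$ above $\delta$. Define
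$$\phi_\pi=\psi\Big(\Lambda^{-1}\log\big(1+\textstyle\sum_ie^{\Lambda\ell_i}\big)\Big),\qquad F=\sum_\pi p_\pi^2\phi_\pi\in[0,1],$$
with $\phi_\pi=0$ for empty boxes.

For independent labels, the gaps from Step 1 give the greedy path probability at least $1-Kn^{-2}$ under this walk. By Step 3, whp it also has $\phi_\pi=1$. So $\mathbb EF\to1$.

For $1\le j\le3$, the absolute values of the $j$th partial derivatives of $\log p_\pi$ sum to $O(K\Lambda^j)$. Those of $\phi_\pi$ sum to $O(\Lambda^j)$. Hence those of $p_\pi^2\phi_\pi$ sum to $O((K\Lambda)^j)\,p_\pi^2$. Since $\sum_\pi p_\pi=1$,
$$\|D^jF\|=O\big((\log n)^{5j}\big).$$

The true label vector is a sum of $d$ independent vectors $(s_iq_i,s_ix_i)_{s\in P}/(L\sqrt d)$. In the bounded case, replace each $(q_i,x_i)$ by a Gaussian pair with the same covariance. By smooth comparison, this changes $\mathbb EF$ by $O\big((\log n)^{15}/(L^3\sqrt d)\big)$. In the Gaussian case no replacement is needed.

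By regularity, the resulting covariance matrix differs from that of the independent labels by $O(1/(L\sqrt d))$ in each entry. This changes $\mathbb EF$ by a further $O\big((\log n)^{10}/(L\sqrt d)\big)$. Both errors vanish for $d\ge(\log n)^{30}$.

So whp $F>1/2$ for the true labels. Since $F\le\max_\pi p_\pi\phi_\pi$, some $\pi$ has $p_\pi>1/2$ and $\phi_\pi>0$. Each of its steps has probability above $1/2$ and therefore chooses the highest score. Thus $\pi$ is the greedy path, and $Y$ is within $\delta$ of $Q_\pi$ in every coordinate. As $\delta$ and the tolerance were arbitrary, the lemma follows. ∎
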